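\documentclass{article}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\title{Exact Complete-Linkage Clustering in Polylogarithmically Many Rounds on Smoothed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reciprocal Agglomerative Clustering (RAC) computes the exact hierarchy of Hierarchical Agglomerative Clustering (HAC) by merging all mutually nearest clusters at once. It is fast in practice, but its known speedup guarantees assume either a stable cluster tree, or single linkage with randomly ordered edges and bounded cluster degrees. We remove these assumptions for complete linkage. Take any graph on $n$ points, with any dissimilarities of aspect ratio $R$, and perturb their logarithms by independent Laplace noise of scale $\sigma$. We prove that with high probability RAC finishes in
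\[
O\big((\log n+\sigma^{-1}\log R)\,\log n\,(\log\log n)^{11}\big)
\]
rounds. Nothing is assumed about degrees, dimension, clusterability or the height of the hierarchy. The bound is optimal up to the $\log\log n$ factors whenever $20\ln n\le\sigma^{-1}\ln R\le\sqrt n$. Single and average linkage can need polynomially many rounds under the same noise. For every reducible linkage, we also determine the exact round in which RAC performs each merge.
\end{abstract}

\section{Introduction}

Clustering a very large data set takes many machines, and the cost of the computation depends heavily on how often they must synchronize. Greedy methods are a poor fit for this setting, because each choice may depend on all earlier ones.

Hierarchical Agglomerative Clustering (HAC) is such a method: it repeatedly joins the two closest clusters. \citet{rac} showed that its output can nevertheless be computed for a billion points. Their algorithm, Reciprocal Agglomerative Clustering (RAC), joins all mutually nearest pairs in each round. They proved that RAC returns the HAC hierarchy and gave two kinds of speedup guarantee. On \emph{stable} cluster trees, the number of rounds equals the height. For single linkage with randomly ordered edges, they gave an $O(\log n)$ bound on a path, and on graphs whose cluster graph keeps bounded degree throughout the run.

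Their large experiments, however, use complete linkage on graphs of high degree, and finish in fewer than 200 rounds. No guarantee of comparable generality has followed. \citet{terahac} remark that no non-trivial round bound is known for RAC. To our knowledge, the later algorithms of polylogarithmic depth are all approximate, or restricted to single linkage or to paths. We show that RAC itself, with complete linkage, has polylogarithmic depth on \emph{every} input of polynomial aspect ratio after a small random perturbation. This is a smoothed analysis in the sense of \citet{st}.

Sections~\ref{sec:hac} and~\ref{sec:rac} review HAC, RAC and earlier work. In Section~\ref{sec:theory} we first sharpen the correctness theorem of \citet{rac} to a formula for the round of every merge (Theorem~\ref{thm:schedule}). We then give negative examples that limit what noise can achieve (Theorem~\ref{thm:lower}). Our main result, Theorem~\ref{thm:main}, is the round bound stated in the abstract. It extends to Gaussian noise and to randomly ordered edges on arbitrary graphs. Finally, we deduce nearly linear work with no assumption on the fraction of clusters that merge in a round (Theorem~\ref{thm:work}).

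\section{Hierarchical Agglomerative Clustering}\label{sec:hac}

The input is a graph $G=(V,E)$ on $n$ points with a dissimilarity $W_e>0$ on each edge. Its \emph{aspect ratio} is $\max_e W_e/\min_e W_e$. Pairs that are not edges have dissimilarity $\infty$. (Some work on sparse graphs instead ignores missing pairs. The two conventions agree on complete graphs.) Single, complete and average linkage define $W(A,B)$, for disjoint sets $A$ and $B$, as the minimum, maximum and mean dissimilarity over $A\times B$. All three are \emph{reducible}:
\[
W(A\cup B,C)\ge\min(W(A,C),W(B,C)).
\]
We assume there are no ties: in any partition of $V$, different pairs of parts have different dissimilarities unless both are infinite. This holds almost surely in our random models.

HAC starts from singletons and merges the closest pair of clusters until no finite dissimilarity remains. A merge $\{A,B\}$ has \emph{value} $W(A,B)$; it \emph{consumes} $A$ and $B$ and \emph{creates} $A\cup B$. By reducibility, successive values strictly increase. The singletons and the created clusters are the \emph{nodes} of the hierarchy. Any two nodes are nested or disjoint.

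Several parallel algorithms for HAC have appeared since RAC. \citet{parchain} give a practical exact method with cubic worst-case work, and \citet{single} give optimal algorithms for single-linkage dendrograms. For average linkage on similarity graphs, \citet{parhac} obtain a $(1+\epsilon)$-approximation in polylogarithmic depth and show that the exact problem is P-complete, while \citet{hard} show that it is CC-hard on trees and in NC on paths of polynomial aspect ratio. \citet{lowdim} approximate centroid and Ward's linkage in polylogarithmic depth in low dimensions.

On a triangle-free graph, complete linkage is just greedy matching. That problem is CC-hard \citep{ms}, so exact complete linkage is not expected to have polylogarithmic depth on all inputs. For a \emph{uniformly random} edge order, parallel greedy matching takes $O(\log^2 n)$ rounds by \citet{bfs}, improved to $O(\log n)$ by \citet{fn}. These two papers are the closest to ours in method. From the first we take the plan of showing that degrees drop and then counting increasing paths. From the second we take dependency paths, and the idea of controlling degrees only along such a path. Our setting adds two difficulties. The order is far from uniform, and merged clusters stay in the process, with dissimilarities that are maxima over sets of edges chosen by the process itself.

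\section{Reciprocal Agglomerative Clustering}\label{sec:rac}

Two clusters $A,B$ of a partition are \emph{reciprocal nearest neighbors} if $W(A,B)$ is finite and is smaller than $W(A,C)$ and $W(B,C)$ for every other cluster $C$. Merging such pairs early is an old idea \citep{derham,murtagh}. RAC starts from singletons and repeats the following \emph{round} while such a pair exists.

\begin{enumerate}
\item \textbf{Find} all pairs of reciprocal nearest neighbors. These pairs are disjoint.
\item \textbf{Merge} all of them, and update the dissimilarities.
\end{enumerate}

We analyze this algorithm unchanged, so our round bounds apply to the distributed implementation of \citet{rac}.

\section{Theoretical Results}\label{sec:theory}

We first show that the number of rounds is the length of a longest chain of dependent merges. We then bound this length, from below by examples and from above for smoothed inputs, and convert the upper bound into a running time.

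\subsection{Proof of Correctness}

A merge can be delayed for two reasons. One of its clusters may not exist yet, or one of them may still have a closer neighbor.

\begin{definition}
Let $M=\{A,B\}$ be a merge of HAC. A \emph{blocker} of $M$ is a node $C$, disjoint from $A\cup B$, with $\min(W(A,C),W(B,C))<W(A,B)$. A merge \emph{precedes} $M$ if it creates $A$ or $B$, or consumes a blocker of $M$. A \emph{chain} is a sequence of merges, each preceding the next. Let $r(M)$ be the largest number of merges in a chain ending at $M$.
\end{definition}

The equality of outputs in the next theorem is Theorem~1 of \citet{rac}; see also \citet{mullner}. What we add is the schedule.

\begin{theorem}\label{thm:schedule}
For any reducible linkage, values strictly increase along every chain. RAC performs exactly the merges of HAC, and it performs $M$ in round $r(M)$.
\end{theorem}

\begin{proof}
We use the following lemma.

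\begin{lemma}\label{lem:block}
Let $\{A,B\}$ be a merge of HAC, and suppose $A,B$ are reciprocal nearest neighbors in some partition of $V$ into nodes. Then every blocker of $\{A,B\}$ is strictly contained in a part.
\end{lemma}
\begin{proof}
Otherwise the blocker is a union of parts other than $A$ and $B$. By reducibility, one of these parts is at dissimilarity less than $W(A,B)$ from $A$ or from $B$, a contradiction.
\end{proof}

Apply the lemma to the partition HAC holds just before $M$. It shows that HAC consumes every blocker of $M$ before performing $M$. Hence values increase along chains.

Suppose inductively that in its first $k-1$ rounds RAC has performed exactly the merges with $r\le k-1$. If $M=\{A,B\}$ has $r(M)=k$, then $A$ and $B$ are current clusters and all blockers of $M$ have been consumed. So $M$ is performed in round $k$.

Conversely, let $A,B$ be current reciprocal nearest neighbors. Since $W(A,B)<\infty$, HAC consumes at least one of them. Say the first merge to do so is $\{A,A'\}$, and suppose $A'\ne B$. Any node strictly containing $A'$ contains $A\cup A'$ and is therefore not current. Thus $A'$ is a union of current clusters. If $A'$ contains $B$, then HAC consumed $B$ earlier. If not, reducibility gives $W(A,A')>W(A,B)$, so $B$ is a blocker of $\{A,A'\}$, and again HAC consumed it earlier. Both cases are contradictions, so $M=\{A,B\}$ is a merge of HAC. By Lemma~\ref{lem:block}, RAC has performed all merges preceding $M$. It has not yet performed $M$, so $r(M)=k$.
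\end{proof}

\subsection{Speedup guarantees}

Our inputs are chosen by an adversary and then perturbed.

\begin{definition}
Random dissimilarities are \emph{$\sigma$-smooth} if the variables $X_e=\sigma^{-1}\ln W_e$ are independent and have densities satisfying
\[
f_e(x)\le \exp(|x-y|)\,f_e(y)\qquad\text{for all real }x,y.
\]
The \emph{Laplace perturbation} of an input $(w_e)$ is $W_e=w_e\exp(\sigma\xi_e)$, where the $\xi_e$ are independent with density $\frac12\exp(-|x|)$. It is $\sigma$-smooth.
\end{definition}

We begin with the limits of this model. Both the linkage and the regularity of the noise matter, and even complete linkage must pay for a wide range of values.

\begin{theorem}\label{thm:lower}
Let $0<\sigma\le 1/4$. Each of the following holds with probability $1-o(1)$ for a suitable input on $n$ points.
\begin{enumerate}
\item[(a)] With single linkage, RAC takes $n-1$ rounds, whatever the noise.
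\item[(b)] With average linkage and Laplace perturbation, RAC takes $\Omega(n^{1/3})$ rounds on an input of polynomial aspect ratio. The same holds with complete linkage if the $\xi_e$ are instead uniform on $[-1,1]$.
\item[(c)] Let $20\ln n\le T\le\sqrt n$. With complete linkage and Laplace perturbation, RAC takes $\Omega(T\log n)$ rounds on an input of aspect ratio at most $\exp(\sigma T)$.
\end{enumerate}
\emph{[Proved in the supplementary material.]}
\end{theorem}

\subsubsection{Trees without blockers}

Theorem~\ref{thm:schedule} identifies what stability is needed for. A tree is \emph{stable} \citep{rac} if $W(A,N\setminus A)<W(A,B)$ for all disjoint nodes $N,N'$ and all nonempty $A\subsetneq N$ and $B\subseteq N'$.

\begin{theorem}
If no merge has a blocker, the number of rounds equals the height of the hierarchy. This is the case for stable trees, and for single linkage on every input.
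\end{theorem}
\begin{proof}
Without blockers, chains are upward paths in the hierarchy. Stability with $N=A\cup B$ and $N'=C$ says that $C$ is not a blocker of $\{A,B\}$. Under single linkage, a blocker would contain a point outside $A\cup B$ at dissimilarity less than $W(A,B)$ from $A$ or $B$. The cluster containing that point would prevent HAC from choosing $\{A,B\}$.
\end{proof}

\subsubsection{Probabilistic setting}

We now state the main result. From here on the linkage is complete. It is unaffected by increasing transformations, so we work with the $X_e$ in place of the $W_e$, and refer to their values as \emph{times}.

\begin{theorem}\label{thm:main}
Let $G$ be any graph on $n$ points with $\sigma$-smooth dissimilarities, and fix a time interval of length $T\ge1$. With probability $1-n^{-\omega(1)}$, every chain with values in this interval has length $O(T\log n\,(\log\log n)^{11})$, where the implied constant is absolute.

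In particular, fix $c>0$ and any input of aspect ratio $R$. With probability at least $1-n^{-c}$, RAC computes the exact complete-linkage hierarchy of its Laplace perturbation in
\[
O\big((\log n+\sigma^{-1}\log R)\,\log n\,(\log\log n)^{11}\big)
\]
rounds. The height of this hierarchy obeys the same bound.
\end{theorem}

\begin{proof}
We may assume $n$ is large. Write $X(A,B)$ for the largest value over $A\times B$, and $\cC_t$ for the partition after all merges of value at most $t$. We identify a merge $\{A,B\}$ with the edge attaining $X(A,B)$. We use three facts.

\begin{enumerate}
\item[(F1)] $\cC_t$ is determined by the edges of value at most $t$ and their values. All pairs inside a cluster are such edges, and distinct clusters satisfy $X(A,B)>t$.
\item[(F2)] If $U$ is a union of clusters of $\cC_t$, then the other clusters are those that HAC forms on $G-U$ by time $t$. Indeed, each merge outside $U$ joins the closest pair outside $U$, and no such pair of value at most $t$ remains.
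\item[(F3)] If $e$ precedes $e'$, then $e$ consumes some $C$ and $e'$ consumes some $A$ such that all pairs in $C\cup A$ are edges of value at most $X_{e'}$. Indeed, either $C\subset A$, or $C$ is a blocker with $X(A,C)<X_{e'}$.
\end{enumerate}

Call an edge \emph{$(t,t']$-active} if its value exceeds $t$ and it joins clusters $A,B\in\cC_t$ with $X(A,B)\le t'$. Every merge with value in $(t,t']$ is $(t,t']$-active. Let $\deg_{t,t'}(A)$ be the number of such active edges at $A\in\cC_t$. It is nondecreasing in $t'$.

The plan is to apply one moment inequality at two scales. At the first, it shows that over a time of $1/\log n$ all degrees are polylogarithmic. At the second, it shows that over a slightly shorter time the degrees along any long chain are, on average, polynomial in $\log\log n$. This leaves so few candidate chains that none of them has increasing values.

\medskip\noindent\textbf{Step 1: a moment inequality.}
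A cluster is unlikely to have many neighbors that just miss merging with it. Since clusters depend on the randomness, we prove this by summing over all possibilities for them.

\begin{lemma}\label{lem:moment}
Let $s<t\le t'$, $0<\eta\le1$, $\kappa\ge0$ and $d\ge3$. Fix the edges of value at most $s$ and their values, and call the clusters of $\cC_s$ \emph{atoms}. Suppose the remaining, \emph{pending}, edges have independent continuous values exceeding $s$, and that
\begin{enumerate}
\item[(i)] each pending edge satisfies $\Pr[X_e\le t']\le\ee^{-\eta}$ and $\Pr[X_e\le t']\le\ee^{\kappa}\Pr[X_e\le t]$;
\item[(ii)] each atom $P$ has at most $d$ \emph{neighbors}, meaning other atoms $P'$ with $\Pr[X(P,P')\le t']>0$.
\end{enumerate}
Put $m_0=2\eta^{-1}\ln d$ and $\gamma=\ee^{-\kappa m_0}/(4m_0)$. Let $k(A)$ be the number of atoms in $A$. For a fixed set $S$ of atoms, define
\[
Y=\sum_{A}\left(\frac\eta2\binom{k(A)}2+\gamma\deg_{t,t'}(A)\right),
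\]
summed over the clusters $A\in\cC_t$ that contain an atom of $S$. Then
\[
\EE\,\ee^{Y}\le\exp(6|S|\eta^{-1}\ln^2 d).
\]
\end{lemma}

\begin{proof}
Fix a candidate $\cA$ for the family of clusters in the sum. Its members are disjoint and cover $S$, and each is a union of pairwise neighboring atoms, at least one of them in $S$. Let $U$ be their union. Condition on the edges of $G-U$, and let $\cB$ be the partition HAC forms on $G-U$ by time $t$. By (F2) at time $s$, its parts are unions of atoms.

A \emph{block} is an unordered pair of distinct sets $A\in\cA$ and $B\in\cA\cup\cB$ with $\Pr[X(A,B)\le t']>0$. By (ii), there are at most $d|\cA|$ blocks. For a block $b$, let $m_b$ be the number of pending edges between its two sets.

If $\cA$ is the true family, then $\cC_t=\cA\cup\cB$ by (F2). Almost surely, the following then hold:
\begin{itemize}
\item any two atoms $P,P'$ in the same member of $\cA$ have $X(P,P')\le t$;
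\item every block has $X(b)>t$;
\item $\sum_{A\in\cA}\deg_{t,t'}(A)\le\sum_b 2m_b\mathbf 1[X(b)\le t']$.
\end{itemize}
These pairs of atoms and blocks use disjoint sets of edges, none of them in $G-U$, so they are independent. Each such pair of atoms is joined by a pending edge, so it meets its condition with probability at most $\ee^{-\eta}$.

For a block, write $m=m_b$, $p=\Pr[X(b)\le t']$ and $q=\Pr[X(b)\le t]$. By (i), $p\le\ee^{-\eta m}$ and $p\le\ee^{\kappa m}q$. The block contributes the factor
\[
\EE\Big[\mathbf 1[X(b)>t]\,\ee^{2\gamma m\mathbf 1[X(b)\le t']}\Big]
=1-p+(p-q)\ee^{2\gamma m}\le 1-q+p(\ee^{2\gamma m}-1).
\]
If $m\le m_0$, then $\ee^{2\gamma m}-1\le4\gamma m_0=\ee^{-\kappa m_0}$, and the factor is at most $1$. If $m>m_0$, then since $2\gamma\le\eta/2$, the factor is at most $1+\ee^{-\eta m/2}\le1+1/d$. The product over all blocks is thus at most $\ee^{|\cA|}$, and
\[
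\EE\big[\ee^Y\mathbf 1[\cA\text{ is the true family}]\big]\le\prod_{A\in\cA}\exp\left(1-\frac\eta2\binom{k(A)}2\right).
\]

To sum over $\cA$, assign each member to its first atom from $S$. An atom is assigned either nothing or a set of $j+1$ atoms for some $j\ge 0$, and there are at most $d^j$ such sets. Hence
\[
\EE\,\ee^Y\le\Big(1+\ee\sum_{j\ge0}d^j\ee^{-\eta j^2/4}\Big)^{|S|}.
\]
Since $j\ln d-\eta j^2/4\le\eta^{-1}(1+\ln d)^2-j$, the base is at most $6\exp(4\eta^{-1}\ln^2d)\le\exp(6\eta^{-1}\ln^2d)$.
\end{proof}

\noindent\textbf{Step 2: maximum degrees.}
We first treat the time interval $(0,1]$. For a large absolute constant $K$, set
\[
\delta=1/\ln n,\qquad \Delta=K\ln^3n,\qquad \lambda=\ln\Delta=\Theta(\log\log n),\qquad H=\lceil\lambda\rceil.
\]
Cut the real line at the multiples of $\delta/(3H)$ into consecutively numbered intervals $(t,t']$, called \emph{cells}. The number of cells meeting $(0,1]$ is $Q=\lceil3H\ln n\rceil$.

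\begin{lemma}\label{lem:max}
With probability $1-n^{-\omega(1)}$, we have $\deg_{t,t+i\delta}(A)\le\Delta^i$ for every cell boundary $t\in[-1,1]$, every integer $i\ge1$ and every $A\in\cC_t$.
\end{lemma}

\begin{proof}
If $i>\ln n$, then $\Delta^i\ge n^2$. Otherwise put $s=t-1$ and $t'=t+i\delta\le s+2$. Smoothness gives
\[
\Pr[X_e>t']\ge\ee^{-2}\Pr[X_e>s],\qquad
\Pr[t<X_e\le t']\le\ee\, i\delta f_e(t),\qquad
\Pr[s<X_e\le t]\ge f_e(t)/\ee .
\]
Condition on the edges of value at most $s$ and their values. Then Lemma~\ref{lem:moment} applies with $\eta=\ee^{-2}$, $\kappa=\ee^2i\delta$ and $d=n$, and $1/\gamma\le8\ee^2\ee^{110i}\ln n$. Take $S$ to be a single atom. By Markov's inequality, $Y\le(6\ee^2+1)\ln^2n$ except with probability $\exp(-\ln^2n)$. The cluster containing that atom then has degree $O(\ee^{110i}\ln^3n)$, which is at most $\Delta^i$ if $K$ is large. Take a union bound over the atoms, $t$ and $i$.
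\end{proof}

\noindent\textbf{Step 3: encoding chains.}
To take union bounds over chains, we describe them by codes that can be read forward in time. A \emph{grid} is a partition of the line into intervals, called \emph{slots}, each a union of cells. For a slot boundary $t$, let $\cF_t$ record the slot of every $X_e$, and the exact value of every $X_e\le t$. Given $\cF_t$, the other values are independent, each with its density restricted to its slot. If $X_e$ lies in the slot $(t,t']$, the \emph{ends} of $e$ are the two clusters of $\cC_t$ containing its endpoints.

Suppose $e$ precedes $e'$, and their slots are $(t,t']$ and $(u,u']$. We claim that some $(t,u']$-active edge leads from an end of $e$ to an end of $e'$. Take $C$ and $A$ from (F3), and let $P\subseteq C$ and $P'\subseteq A$ be ends of $e$ and $e'$ respectively. If $P\subseteq P'$, use $e$ itself, starting from its other end. Otherwise $P'$ contains a cluster $P''\ne P$ of $\cC_t$. Then $t<X(P,P'')\le u'$, and we use the edge attaining this value.

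A \emph{code} of length $L$ consists of an edge $e_1$, labels $c_1\le\dots\le c_L$ among the $Q$ cells, and triples $(\epsilon_i,a_i,b_i)\in\{1,2\}\times\mathbb N\times\mathbb N$ for $2\le i\le L$. Fix orderings of $V$ and $E$. To decode, first check that $e_1$ is active for the slot containing $c_1$. Given $e_{i-1}$, let $(t,t']$ and $(u,u']$ be the slots containing $c_{i-1}$ and $c_i$, and proceed as follows.
\begin{enumerate}
\item Take the end of $e_{i-1}$ containing its $\epsilon_i$-th endpoint, and follow the $a_i$-th $(t,u']$-active edge at that end.
\item Take the cluster of $\cC_u$ containing the point reached, and let $e_i$ be the $b_i$-th $(u,u']$-active edge at that cluster.
\end{enumerate}
Decoding stops if the check fails or a requested edge does not exist. By the claim, every chain with values in $(0,1]$ has a code whose labels are the cells of its values. Moreover:
\begin{quote}
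$(*)$ For a fixed code, the decoded edges with labels in a slot $(u,u']$ have values in that slot, and their identities are determined by $\cF_u$.
\end{quote}
This holds because decoding up to that slot uses only the slots of the edges and the partitions $\cC_t$ with $t\le u$. We write $\ell_c$ for the number of labels equal to $c$.

\medskip\noindent\textbf{Step 4: degrees along a chain.}
Let $e_1,\dots,e_L$ be a chain. If $X_{e_i}$ lies in the cell $(t,t']$, let $D_i$ be the larger value of $\deg_{t,t'}$ at the two clusters of $\cC_t$ joined by $e_i$, and let $A_i$ be a cluster attaining it.

\begin{lemma}\label{lem:avg}
There is an absolute constant $K'\ge1$ such that the following holds for $\Lambda=K'\lambda^{5/2}$ and any $L\ge Q$. With probability $1-n^{-\omega(1)}$, every chain of length $L$ with values in $(0,1]$ satisfies $\sum_i\sqrt{D_i}\le\Lambda L$.
\end{lemma}

\begin{proof}
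Use three grids with slots of length $\delta$, offset from each other by $\delta/3$. Every cell lies in the middle third of a slot in exactly one of them. Fix one grid and one code. Call a slot $(s,s+\delta]$ \emph{sparse} if $\deg_{s,s+\delta}(P)\le\Delta$ for all $P\in\cC_s$. This event is determined by $\cF_s$.

Condition on $\cF_s$ for a sparse slot, and let $c=(t,t']$ be one of the $H$ cells in its middle third. The density of an edge in this slot varies by a factor of at most $\ee^\delta\le4/3$. Therefore
\[
\Pr[X_e\le t']\le\tfrac34\le\ee^{-1/4},\qquad
\Pr[X_e\le t']\le\big(1+\tfrac4{3H}\big)\Pr[X_e\le t].
\]
For edges in later slots, both probabilities vanish. So Lemma~\ref{lem:moment} applies with $\eta=1/4$, $\kappa=2/\lambda$ and $d=\Delta$, which gives $\gamma=\ee^{-16}/(32\lambda)$.

Let $S_c\subseteq\cC_s$ consist of the ends of the decoded edges labelled $c$. By $(*)$ this set is fixed under the conditioning, and $|S_c|\le2\ell_c$. Let $Y_c$ be the variable of Lemma~\ref{lem:moment} for $S_c$ and the times $(t,t')$. Let $Y'_c$ be the variable for $S_c$ and the times $(t',t')$. Both $\ee^{Y_c}$ and $\ee^{Y'_c}$ have conditional expectation at most $\exp(48\lambda^2\ell_c)$. H\"older's inequality with $2H$ factors gives
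\[
\EE\Big[\exp\Big(\frac1{2H}\sum_c(Y_c+Y_c')\Big)\,\Big|\,\cF_s\Big]\le\exp\Big(48\lambda\sum_c\ell_c\Big),
\]
where $c$ ranges over the middle third. In slots that are not sparse, put $Y_c=Y'_c=0$. The variables of a slot are determined by $\cF_{s+\delta}$, so we may apply this bound slot after slot. The total $Z$ of all the $Y_c+Y'_c$ in the grid satisfies
\begin{equation}\label{eq:Z}
\EE\exp(Z/(2H))\le\exp(48\lambda L).
\end{equation}

Let $g_i$ be the difference between the indices of the slots containing $c_i$ and $c_{i-1}$, so that $\sum_i g_i\le Q$. Call a code \emph{bounded} if $a_i\le\Delta^{1+g_i}$ and $b_i\le\Delta$ for all $i$. Since $L\ge Q\ge\ln n$, the number of bounded codes is at most
\[
n^2\,2^{L+Q}\,(2\Delta^2)^L\,\Delta^Q=\exp(O(\lambda L)).
\]
Apply Markov's inequality to \eqref{eq:Z} and take a union bound. With probability at least $1-3\ee^{-L}=1-n^{-\omega(1)}$, every bounded code in each of the three grids has $Z=O(\lambda^2L)$.

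Assume this event and that of Lemma~\ref{lem:max}, and take a chain. All slots meeting $(0,1]$ are sparse, and the chain has a bounded code in each grid, labelled by its true cells. For each cell, use the grid in which it lies in a middle third. Summing over all cells gives $\sum_c(Y_c+Y'_c)=O(\lambda^2L)$.

For $c=(t,t']$ and $A\in\cC_t$, let $\nu(c,A)$ count the indices with $c_i=c$ and $A_i=A$. If $\nu(c,A)>0$, then $A$ contains an atom of $S_c$. Writing $\deg_c$ for $\deg_{t,t'}$, we get
\[
\sum_{\nu(c,A)>0}\deg_{c}(A)\le\gamma^{-1}\sum_cY_c=O(\lambda^3L).
\]
A cluster $A^+\in\cC_{t'}$ is built from its atoms by $k(A^+)-1$ merges. Every index counted by $\nu(c,A)$ with $A\subseteq A^+$ is a different one of these merges. Hence $\sum_{A\subseteq A^+}\nu(c,A)^2\le(k(A^+)-1)^2\le2\binom{k(A^+)}2$, and
\[
\sum_{c,A}\nu(c,A)^2\le16\sum_cY'_c=O(\lambda^2L).
\]
By Cauchy--Schwarz, $\sum_i\sqrt{D_i}=\sum_{c,A}\nu(c,A)\sqrt{\deg_c(A)}=O(\lambda^{5/2}L)$.
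\end{proof}

\noindent\textbf{Step 5: counting increasing sequences.}
Now use the grid whose slots are the cells, and put $L=\lceil16\ee^5\Lambda^4Q\rceil=O(\lambda^{11}\log n)$. The code of a chain has $b_i\le D_i$, and has $a_i\le D_{i-1}$ whenever $c_i=c_{i-1}$. So on the events of Lemmas~\ref{lem:max} and~\ref{lem:avg}, any chain of length $L$ with values in $(0,1]$ has a code satisfying
\begin{equation}\label{eq:code}
\sum_i\sqrt{b_i}\le\Lambda L,\qquad
\sum_{i:\,c_i=c_{i-1}}\sqrt{a_i}\le\Lambda L,\qquad
a_i\le\Delta^{2(c_i-c_{i-1})}\ \text{ if }c_i>c_{i-1}.
\end{equation}
Consider sequences of positive integers, of a given length at most $L$, whose square roots sum to at most $\Lambda L$. Since $\sum_{a\ge1}\ee^{-\sqrt a/\Lambda}\le\int_0^\infty \ee^{-\sqrt x/\Lambda}dx=2\Lambda^2$, there are at most $\ee^L(2\Lambda^2)^L$ of them. Thus for given labels, at most $n^2\,2^L\Delta^{2Q}(2\ee\Lambda^2)^{2L}$ codes satisfy \eqref{eq:code}.

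Fix any code and a cell $c=(t,t']$. By $(*)$, the decoded edges labelled $c$ are known given $\cF_t$. If there are $\ell_c$ of them and they are distinct, their values are conditionally independent, with densities at most twice the uniform density on $c$. They are then in increasing order with probability at most $2^{\ell_c}/\ell_c!$. Conditioning cell after cell, the code decodes to $L$ edges of strictly increasing value with probability at most $2^L/\prod_c\ell_c!$.

The numbers $\ell_c$ determine the labels. By the multinomial theorem, the last bound sums over all labels to $(2Q)^L/L!\le(2\ee Q/L)^L$. So the probability that some code satisfying \eqref{eq:code} decodes to a strictly increasing sequence of length $L$ is at most
\[
n^2\Delta^{2Q}\left(\frac{16\ee^3\Lambda^4Q}{L}\right)^{L}\le n^2\Delta^{2Q}\ee^{-2L}\le\ee^{-L}.
\]
Chains are strictly increasing. Hence, with probability $1-n^{-\omega(1)}$, no chain of length $L$ has its values in $(0,1]$.

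Smoothness is invariant under translation, so the same holds for any unit interval. If $T\ge n$, the theorem is trivial. Otherwise, cover the given interval by $\lceil T\rceil+1$ unit intervals and take a union bound. The merges of a chain that lie in one unit interval are consecutive and so form a chain. This proves the first statement.

For the Laplace perturbation, all $|\xi_e|\le(c+3)\ln n$ except with probability $n^{-c-1}$. All times then lie in a fixed interval of length $\sigma^{-1}\ln R+2(c+3)\ln n$, and Theorem~\ref{thm:schedule} bounds the number of rounds. Upward paths in the hierarchy are chains, which gives the height bound.
\end{proof}

By Theorem~\ref{thm:lower}(c), this bound is optimal up to the factor $(\log\log n)^{11}$ when $20\ln n\le\sigma^{-1}\ln R\le\sqrt n$. Two further models are covered by the first statement of the theorem.

\medskip\noindent\textbf{Complete linkage, Gaussian noise:}
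Let the $\xi_e$ have the standard normal density $\varphi$, and put $b=\sqrt{2(c+3)\ln n}$. Then all $|\xi_e|\le b$ except with probability $n^{-c-1}$. Outside $[-b,b]$, replace $\varphi(x)$ by $\varphi(b)\exp(-b(|x|-b))$. The new function has mass at most $1+n^{-3}$, and its logarithm is $b$-Lipschitz. After normalization it therefore gives $(\sigma/b)$-smooth dissimilarities. On $[-b,b]^E$, the Gaussian joint density is at most twice the new one. Taking $T=b\sigma^{-1}\ln R+2b^2$ shows that, with probability at least $1-n^{-c}$, the number of rounds is
\[
O\big((\log n+\sigma^{-1}\sqrt{\log n}\,\log R)\log n\,(\log\log n)^{11}\big).
\]

\noindent\textbf{Complete linkage, random order on any graph:}
A uniformly random edge order is produced by independent standard Laplace times, for which $T=O(\log n)$. So on every graph, RAC takes $O(\log^2n\,(\log\log n)^{11})$ rounds with high probability. This is the random model of \citet{rac} without the degree assumption. In the triangle-free case, where no cluster has more than two points, the $O(\log n)$ bound of \citet{fn} is sharper.

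\subsection{Runtime analysis}

The nearly linear running time in \citet{rac} assumes bounded cluster degrees, a constant fraction of clusters merging in each round, and few nearest neighbor updates per merge. At the cost of logarithmic factors, smoothed inputs need none of these assumptions.

\begin{theorem}\label{thm:work}
Let $\sigma\le1$, and take any input with $m$ edges and polynomial aspect ratio. With high probability, RAC computes the exact complete-linkage hierarchy of its Laplace perturbation on a PRAM in depth $D=O(\sigma^{-1}\log^3n\,(\log\log n)^{11})$ and work $O((n+m)D)$.
\end{theorem}
\begin{proof}
Store the pairs of clusters with finite dissimilarity; there are never more than $m$. Sorting them by cluster and value finds all nearest neighbors. After merging, relabel the pairs and sort them again. A pair of new clusters is kept exactly when all of its one, two or four constituent pairs are present, and it receives their largest value. With the sorting algorithm of \citet{cole}, which uses logarithmic depth and a linear number of processors, a round takes $O(\log n)$ depth and $O((n+m)\log n)$ work. Now apply Theorem~\ref{thm:main}.
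\end{proof}

The algorithm may also add the noise itself. With $\sigma=\Theta(\epsilon/\log n)$, it returns in depth $\epsilon^{-1}\operatorname{polylog}n$ the exact hierarchy of an input whose dissimilarities are, with high probability, all within a factor $1\pm\epsilon$ of the given ones. This need not be the hierarchy of the unperturbed input.

\section{Conclusion}

The number of rounds of RAC is the length of a longest chain of dependent merges. For complete linkage, a little independent noise makes all chains short on every graph, with no structural assumption on the hierarchy. Our upper and lower bounds differ by a factor of $(\log\log n)^{11}$, and the constants are too large to predict round counts in practice. Closing this gap remains open. So does the case in which the noise is applied to the coordinates of the points, which makes the dissimilarities dependent.

\begin{thebibliography}{99}

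\bibitem[Bateni et~al.(2024)]{hard}
M.~Bateni, L.~Dhulipala, K.~N. Gowda, D.~E. Hershkowitz, R.~Jayaram, and J.~{\L}\k{a}cki.
It's hard to HAC with average linkage! arXiv:2404.14730, 2024.

\bibitem[Bateni et~al.(2025)]{lowdim}
M.~Bateni, L.~Dhulipala, W.~Fletcher, K.~N. Gowda, D.~E. Hershkowitz, R.~Jayaram, and J.~{\L}\k{a}cki.
Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

\bibitem[Blelloch et~al.(2012)]{bfs}
G.~E. Blelloch, J.~T. Fineman, and J.~Shun.
Greedy sequential maximal independent set and matching are parallel on average. In \emph{SPAA}, pages 308--317, 2012.

\bibitem[Cole(1988)]{cole}
R.~Cole. Parallel merge sort. \emph{SIAM Journal on Computing}, 17(4):770--785, 1988.

\bibitem[De~Rham(1980)]{derham}
C.~De~Rham. La classification hi\'erarchique ascendante selon la m\'ethode des voisins r\'eciproques. \emph{Les Cahiers de l'Analyse des Donn\'ees}, 5(2):135--144, 1980.

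\bibitem[Dhulipala et~al.(2022)]{parhac}
L.~Dhulipala, D.~Eisenstat, J.~{\L}\k{a}cki, V.~Mirrokni, and J.~Shi.
Hierarchical agglomerative graph clustering in poly-logarithmic depth. In \emph{NeurIPS}, 2022.

\bibitem[Dhulipala et~al.(2023)]{terahac}
L.~Dhulipala, J.~Lee, J.~{\L}\k{a}cki, and V.~Mirrokni.
TeraHAC: Hierarchical agglomerative clustering of trillion-edge graphs. arXiv:2308.03578, 2023.

\bibitem[Dhulipala et~al.(2024)]{single}
L.~Dhulipala, X.~Dong, K.~N. Gowda, and Y.~Gu.
Optimal parallel algorithms for dendrogram computation and single-linkage clustering. In \emph{SPAA}, 2024.

\bibitem[Fischer and Noever(2018)]{fn}
M.~Fischer and A.~Noever. Tight analysis of parallel randomized greedy MIS. In \emph{SODA}, 2018. arXiv:1707.05124.

\bibitem[Mayr and Subramanian(1992)]{ms}
E.~W. Mayr and A.~Subramanian. The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences}, 44(2):302--323, 1992.

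\bibitem[M\"ullner(2011)]{mullner}
D.~M\"ullner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.

\bibitem[Murtagh(1983)]{murtagh}
F.~Murtagh. A survey of recent advances in hierarchical clustering algorithms. \emph{The Computer Journal}, 26(4):354--359, 1983.

\bibitem[Spielman and Teng(2004)]{st}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3):385--463, 2004.

\bibitem[Sumengen et~al.(2021)]{rac}
B.~Sumengen, A.~Rajagopalan, G.~Citovsky, D.~Simcha, O.~Bachem, P.~Mitra, S.~Blasiak, M.~Liang, and S.~Kumar.
Scaling hierarchical agglomerative clustering to billion-sized datasets. arXiv:2105.11653, 2021.

\bibitem[Yu et~al.(2021)]{parchain}
S.~Yu, Y.~Wang, Y.~Gu, L.~Dhulipala, and J.~Shun.
ParChain: A framework for parallel hierarchical agglomerative clustering using nearest-neighbor chain. arXiv:2106.04727, 2021.

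\end{thebibliography}

\clearpage
\begin{center}\LARGE\textbf{Supplementary material}\end{center}

\section*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (a)]
On a star, every merge involves the cluster of the center. So there is one merge in each round.
\end{proof}

In (b) and (c), the points are arranged in \emph{groups}, and unused points are isolated. Each group is a clique with $w_e=n^{-9\sigma}$, and edges between groups have $w_e\ge1$. With probability $1-o(1)$, all $|\xi_e|\le4\ln n$. Every edge inside a group is then smaller than every edge between groups, so HAC forms the groups first.

\begin{proof}[Proof of (b)]
We replace each point of a slowly increasing path, like the one in the negative example of \citet{rac}, by a group large enough to suppress the noise. Let $q=\lfloor n^{1/3}\rfloor$ and take groups $V_1,\dots,V_q$ of $q^2$ points each. Join all pairs between $V_i$ and $V_{i+1}$ with $w_e=1+i/q$. There are no other edges between groups.

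For Laplace noise, $\exp(\sigma\xi_e)$ has mean $\mu\ge1$ and second moment $1/(1-4\sigma^2)\le4/3$. So under average linkage, $W(V_i,V_{i+1})$ has mean $\mu(1+i/q)$ and variance $O(q^{-4})$. By Chebyshev's inequality, with probability $1-O(1/q)$ all these values differ from their means by less than $1/(2q)$. They then increase with $i$.

For uniform noise and complete linkage, $\ln W(V_i,V_{i+1})$ equals $\ln(1+i/q)$ plus $\sigma$ times a maximum of $q^4$ noise variables. All these maxima exceed $1-1/q$, except with probability at most $q(1-1/(2q))^{q^4}=o(1)$. Consecutive values of $\ln(1+i/q)$ differ by at least $1/(2q)>\sigma/q$, so again the values increase with $i$.

In both cases, the union of two adjacent groups is at infinite dissimilarity from every other cluster. HAC therefore merges $\{V_1,V_2\},\{V_3,V_4\},\dots$, and $V_{2i}$ is a blocker of $\{V_{2i+1},V_{2i+2}\}$. These merges form a chain of length $\lfloor q/2\rfloor$, and Theorem~\ref{thm:schedule} applies.
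\end{proof}

\begin{proof}[Proof of (c)]
The lower tail of a maximum of $k$ Laplace variables varies on the scale $1/k$. We use this to fit $\Theta(k)$ dependent merges into each unit of time. Put
\[
g=\big\lfloor\tfrac12\sqrt{\log_2n}\big\rfloor,\qquad k=g^2,\qquad N=2^{k+8},\qquad L=\lfloor kT/40\rfloor,\qquad\tau_j=10j/k.
\]
Then $k=\Theta(\log n)$ and $N=n^{1/4+o(1)}$. Take $2L$ layers of groups, with $g$ points in each group. Odd layers have $3N$ groups and even layers have $N$. This uses $4NgL=o(n)$ points. Join all pairs of points between layers $j$ and $j+1$ with $w_e=\exp(\sigma\tau_j)$, and add no other edges between groups. The aspect ratio is at most $\exp(\sigma(T/2+9\ln n))\le\exp(\sigma T)$.

The graph on the groups is bipartite. So once the groups are formed, the remaining merges are a matching between groups in adjacent layers. For groups $A$ and $B$ in layers $j$ and $j+1$, independently over all pairs,
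\[
\Pr[X(A,B)\le\tau_j]=2^{-k}=256/N,\qquad \Pr[X(A,B)\le\tau_{j-1}]=256\ee^{-10}/N.
\]
With probability $1-o(1)$, the following hold for every $1\le j<2L$.
\begin{enumerate}
\item[(i)] Between any $N/8$ groups of layer $j$ and any $N/8$ groups of layer $j+1$, some pair has $X\le\tau_j$. For a given $j$, this fails with probability at most $2^{4N}\ee^{-4N}$.
\item[(ii)] At most $N/8$ pairs between layers $j$ and $j+1$ have $X\le\tau_{j-1}$. The expected number is $768\ee^{-10}N<N/16$, so by the Chernoff bound this fails with probability $\ee^{-\Omega(N)}$.
\end{enumerate}

An \emph{$i$-merge} is a merge between layers $2i-1$ and $2i$ with value in $(\tau_{2i-2},\tau_{2i-1}]$. We first show that there are at least $5N/8$ of them. At least $N$ groups of layer $2i-1$ are never consumed, since the adjacent layers hold at most $2N$ groups. By (i) and (F1), fewer than $N/8$ groups of layer $2i$ remain unconsumed at time $\tau_{2i-1}$. By (ii), at most $N/8$ have merged with layer $2i+1$ by that time, and at most $N/8$ merged with layer $2i-1$ by time $\tau_{2i-2}$. All the others take part in $i$-merges.

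We now show by induction that at least $N/2$ of the $i$-merges $M$ have $r(M)\ge i$. This is clear for $i=1$. For $i>1$, let $\mathcal S$ be the set of groups of layer $2i-2$ consumed by $(i-1)$-merges with $r\ge i-1$, so that $|\mathcal S|\ge N/2$. By (i), all but at most $N/8$ groups $A$ of layer $2i-1$ have some $C\in\mathcal S$ with $X(A,C)\le\tau_{2i-2}$. If an $i$-merge $M$ consumes such an $A$, then $C$ is a blocker of $M$, and $r(M)\ge i$. At least $5N/8-N/8=N/2$ of the $i$-merges are of this kind.

By Theorem~\ref{thm:schedule}, RAC takes at least $L=\Omega(T\log n)$ rounds.
\end{proof}

\end{document}
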